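# On the Detectability of Jumps from Low-frequency Data in Time-changed Lévy Models

Claude

*Autonomous unpublished manuscript*

## Abstract

Estimators of the jump activity from low-frequency data presuppose that jumps leave a trace in such data. We ask whether they do. Call one process a $\Delta$-alias of another if their increments have the same joint law along every sequence of times that are at least $\Delta$ apart. First, we show that a Lévy process has continuous $\Delta$-aliases for all $\Delta>0$ if and only if the marginal laws of its bridges have connected supports. Next, we consider centred Lévy processes with an almost everywhere positive Lévy density. For every $\Delta$, we construct an alias which is a continuous martingale with absolutely continuous quadratic variation and stationary, $\Delta$-dependent increments. The only exceptions are compound Poisson processes with non-zero drift, which have no such alias. Finally, for the symmetric variance gamma process, we give aliases with a smooth independent time change, which have either no jumps or any prescribed Blumenthal-Getoor index in $(0,2)$.

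## 1. Introduction

Heavy tails of financial returns are commonly explained by jumps, by stochastic volatility, or by both. Time-changed Lévy processes combine the two mechanisms. They have the form $Y_s=X_{\mathcal T(s)}$, where $X$ is a Lévy process and $\mathcal T$ is a random clock [5].

Suppose that $Y_0,Y_\Delta,\dots,Y_{n\Delta}$ are observed, with $\Delta$ fixed and $n\to\infty$. Panov [16] estimates the activity of small jumps from such data, when $X$ has a Gaussian part and the clock is independent of $X$ and has a suitable density. Here we ask a prior question: can these data show that $Y$ jumps at all?

If the competing model may depend on the position of the sampling grid, the answer is trivially negative, since one can interpolate between the grid points. A serious competitor must have stationary increments in continuous time, so it has to reproduce the data on all shifted grids at once. It should also be ergodic and, as a model for prices, a martingale.

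We show that such a competitor exists for every centred Lévy process with an almost everywhere positive Lévy density, except for compound Poisson processes with non-zero drift. After centring, this covers the Merton, Kou, variance gamma, normal inverse Gaussian and CGMY models. The agreement is exact, holds on an infinite horizon, and holds simultaneously for all sampling schemes with steps at least $\Delta$, where $\Delta>0$ is prescribed and may be arbitrarily small.

Section 2 relates our aims to earlier work, and Section 3 collects the definitions. Section 4 reduces the problem to a bounded time interval. Continuous aliases are characterized in Section 5, and the main theorem is proved in Section 6. Its consequences for time-changed models are drawn in Section 7. Section 8 returns to the example simulated in [16].

## 2. Aims of the research

We pursue two goals.

1. The first is to decide when a process with jumps is exactly imitated by a continuous one at separated times. By Monroe's theorem [14], every semimartingale is a time-changed Brownian motion, but the clock must jump if the process does. We look for a low-frequency version with an absolutely continuous, stationary and ergodic clock.

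   The closest results known to us concern one-dimensional marginals. Kellerer [12] fits a martingale to marginals increasing in convex order. Lowther [13] obtains a continuous martingale when they are weakly continuous and have connected supports. See [15] for a regularized multidimensional version. These theorems do not control the joint law of successive increments, which is what a statistician observes. Föllmer, Wu and Yor [9] match marginals of any fixed order, but their target is Brownian motion. We match marginals of all orders at separated times, for targets with jumps. The word "alias" is borrowed from the analogous problem for spectral densities [10].

2. The second goal is to find the resulting limits of inference. Jumps can be detected at a fixed frequency within one-dimensional Markov models [1]. For Itô semimartingales, their activity can be estimated as $\Delta\to0$ [2]. On the other hand, Christensen, Oomen and Podolskij [6] argue empirically that bursts of volatility are mistaken for jumps. Our main theorem shows that the confusion can be perfect.

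   For time-changed models, Belomestny [4, Section 2.3] shows that in dimension one the law of a single increment does not identify $X$. He mentions absolute continuity of the clock as a possible additional assumption. We show that this is not enough, even if the clock is infinitely differentiable and the law of the whole observed sequence is known.

## 3. Set-up

### 3.1. Lévy process X

Let $X$ be a real Lévy process with triplet $(\mu,\sigma^2,\nu)$, $\sigma\ge0$, and write $\mathbb E e^{iuX_t}=e^{t\psi(u)}$. Its Blumenthal-Getoor index is the infimum of those $r>0$ for which $\int_{|x|\le1}|x|^r\nu(dx)<\infty$. We call $X$ centred if $\mathbb E|X_1|<\infty$ and $\mathbb EX_1=0$. The following conditions will be used where stated.

**(AB)** For all $0<t<\ell$, the conditional law of $X_t$ given $X_\ell$ almost surely has connected support.

**(AD)** The measure $\nu$ has a Lebesgue density $n$, and $n>0$ almost everywhere on $\mathbb R$.

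### 3.2. Time change

A time change is a non-decreasing right-continuous family $\mathcal T(s)$, $s\ge0$, of finite stopping times with $\mathcal T(0)=0$, in a filtration for which $X$ is a Lévy process. The assumptions made on it in [16] are:

**(A1T)** the increments of $\mathcal T$ are stationary and ergodic;

**(A2T)** $\mathcal T$ is independent of $X$;

**(A3T)** $\mathcal T(\Delta)$ has density $x^{\alpha-1}f(x)$ for some $\alpha>0$ and some infinitely differentiable $f$.

### 3.3. Aliases

Let $Y$ and $\widetilde Y$ start from zero. We call $\widetilde Y$ a *$\Delta$-alias* of $Y$ if

$$\big(\widetilde Y_{s_k}-\widetilde Y_{s_{k-1}}\big)_{k=1}^n\overset d=\big(Y_{s_k}-Y_{s_{k-1}}\big)_{k=1}^n$$

for all $n$ and all $0\le s_0<\dots<s_n$ with $s_k-s_{k-1}\ge\Delta$.

An alias is *regular* if its increments are stationary and *$\Delta$-dependent*. The latter means that, for every $s$, the increments within $[0,s]$ are independent of those within $[s+\Delta,\infty)$. Such increments are mixing, hence ergodic.

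## 4. Preliminary remarks

A *block of length $\ell$* for $X$ is a continuous process $(M_t)_{0\le t\le\ell}$ such that

$$(M_t,M_\ell)\overset d=(X_t,X_\ell)\qquad\text{for every }t\in[0,\ell].\tag{1}$$

Nothing is required of the joint law at two interior times. A family of blocks, one for each $\ell>0$, is *measurable* if the law of $(M_{t\wedge\ell})_{t\ge0}$ is a Borel function of $\ell$.

**Lemma 4.1** *If $X$ has a measurable family of blocks, then it has a continuous regular $\Delta$-alias for every $\Delta>0$. If the blocks are martingales with absolutely continuous quadratic variation, then so is the alias.*

*Proof.* We cut the line by the window-minimum rule, known in computer science as winnowing [19]. Put $h=\Delta/4$, and let $\Xi$ be a unit-rate Poisson process on $\mathbb R\times(0,\infty)$. Above each open interval of length $h$, take the lowest point of $\Xi$ and call its first coordinate a cut point.

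Each such interval contains one of the intervals $(kh/2,(k+1)h/2)$, $k\in\mathbb Z$. Hence the selected points above a bounded set have bounded heights and are finite in number. The cut points thus form a stationary sequence $\dots<\tau_k<\tau_{k+1}<\dots$ with gaps at most $h$. Whether $s$ is a cut point depends only on $\Xi$ above $(s-h,s+h)$.

Mark the points of $\Xi$ with independent uniform variables. Use the mark at $\tau_k$ to generate a block $M^k$ of length $\tau_{k+1}-\tau_k$. Define a continuous process by $\widetilde X_0=0$ and

$$\widetilde X_s-\widetilde X_{\tau_k}=M^k_{s-\tau_k},\qquad \tau_k\le s\le\tau_{k+1}.\tag{2}$$

Its increments are stationary. Those before $s$ depend only on the marked points to the left of $s+2h$. Those after $s+4h$ depend only on the marked points to the right of $s+2h$. This proves $\Delta$-dependence.

Now take times $s_i$ at least $\Delta$ apart, and condition on the cut points. The blocks are then independent, and each gap contains at most one $s_i$. By (1), the increments of $\widetilde X$ over the partition formed by all the $\tau_k$ and $s_i$ are independent and have the laws of the corresponding increments of $X$. Summing them between consecutive $s_i$ gives the alias property.

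If the blocks are martingales, then $\widetilde X$ is a martingale conditionally on the cut points. Since $\mathbb E|\widetilde X_s|\le\mathbb E|X_{s\vee\Delta}|<\infty$, it is a martingale. Absolute continuity of the quadratic variation is inherited from the blocks. ∎

## 5. Continuous aliases

**Theorem 5.1** *A Lévy process has a continuous $\Delta$-alias for every $\Delta>0$ if and only if it satisfies (AB). In this case the aliases can be chosen regular. Condition (AB) holds for every Lévy process of infinite variation, in particular whenever $\sigma>0$.*

*Proof.* Fix $\ell$. Let $J=(J_j)$ list the jump sizes on $[0,\ell]$ by decreasing modulus, with ties ordered by sign and zeros appended if necessary. Kallenberg's representation of processes with exchangeable increments [11] gives

$$X_t=\frac t\ell X_\ell+\sigma B_t+\sum_jJ_j\Big(\mathbf 1\{U_j\le t\}-\frac t\ell\Big),\qquad 0\le t\le\ell.\tag{3}$$

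Here $B$ is a Brownian bridge on $[0,\ell]$, the $U_j$ are uniform on $[0,\ell]$, and these are independent of each other and of $(X_\ell,J)$.

Choose the conditional law of $J$ given $X_\ell=y$ measurably in $(\ell,y)$. Then (3) defines a version $K_t(y,\cdot)$ of the conditional law of $X_t$. Since $\sum J_j^2<\infty$, for almost every $y$ this version is weakly continuous in $t$, from $\delta_0$ at $t=0$ to $\delta_y$ at $t=\ell$.

*Supports.* Let $0<t<\ell$. If $\sigma>0$, then $K_t(y,\cdot)$ has support $\mathbb R$. The same is true if $\sum|J_j|=\infty$. Indeed, the indicators in (3) determine the signs of the summands, and can be chosen so that the partial sums converge to any given number. Each finite initial choice has positive probability, and the conditional variance of the remainder tends to zero. This proves the last assertion.

If $X$ has finite variation and drift $c$, then (3) reads $X_t=ct+\sum J_j\mathbf 1\{U_j\le t\}$. Given $J$, the support of the sum is the compact set of all subsums of $J$, whatever $t\in(0,\ell)$. Therefore

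$$\operatorname{supp}K_t(y,\cdot)=ct+A(y),$$

where the closed set $A(y)$ contains $0$ and does not depend on $t$.

*Sufficiency.* Under (AB), it follows that for almost every $y$ all the laws $K_t(y,\cdot)$, $0\le t\le\ell$, have connected support. Their quantile functions $Q_t(y,\cdot)$ are then continuous on $(0,1)$. Weak convergence implies convergence of quantiles at continuity points, so $t\mapsto Q_t(y,u)$ is continuous for every $u\in(0,1)$. With $U$ uniform on $(0,1)$ and independent of $X_\ell$, the classical quantile coupling

$$M_t=Q_t(X_\ell,U)\tag{4}$$

gives a measurable family of blocks. Apply Lemma 4.1.

*Necessity.* If (AB) fails for some $\ell$, then $X$ has finite variation. Subtracting $ct$ from $X$ and its aliases, we may take $c=0$. There are a rational $x_0$ and a Borel set $E$ with $\mathbb P(X_\ell\in E)>0$ such that, for $y\in E$, the set $A(y)$ omits $x_0$ but has points on both sides of it. Since $x_0\ne0$, we may assume by symmetry that $x_0>0$. The function

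$$g(t)=\mathbb P(X_\ell\in E,\ X_t>x_0)$$

satisfies $g(\ell/2)>0$ and $g(0+)=0$.

Let $\widetilde X$ be a continuous $\Delta$-alias, with $\Delta<\ell/2$. For each $t\in[\Delta,\ell-\Delta]$ we have $\widetilde X_t\in A(\widetilde X_\ell)$ almost surely. By continuity, this holds for all such $t$ at once. On $\{\widetilde X_\ell\in E\}$ the path therefore does not cross $x_0$ during this interval. Hence $g(\Delta)=g(\ell/2)$, which is false for small $\Delta$. ∎

For example, the gamma process satisfies (AB), and the Poisson process does not.

## 6. Martingale aliases

The blocks (4) know their terminal values from the start, and they are not martingales in general. The next theorem, our main result, needs a different construction.

**Theorem 6.1** *Let $X$ be a centred Lévy process satisfying (AD). The following are equivalent.*

*(i) For every $\Delta>0$, $X$ has a regular $\Delta$-alias which is a continuous martingale with absolutely continuous quadratic variation.*

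*(ii) For some $\Delta>0$, $X$ has a $\Delta$-alias which is a continuous local martingale.*

*(iii) $X$ is not of the form $C_t+ct$ with $C$ compound Poisson and $c\ne0$.*

*The alias in (i) equals $W_{\widetilde{\mathcal T}(s)}$, where $W$ is a Brownian motion and $\widetilde{\mathcal T}$ is an absolutely continuous time change with stationary, $\Delta$-dependent increments, not necessarily independent of $W$.*

We take the conditional law of $X_\ell$ as the state variable, as in the theory of measure-valued martingales [7]. This turns (1) into a condition on one-time marginals. Jumps of the state can then be replaced by diffusion, provided that the states jumped over already occur with positive density. We arrange this by enlarging the filtration.

### 6.1. The first step: removing the jumps of bounded martingales

We use the following superposition principle [20, Theorem 2.5]. Let $(\eta_t)_{0\le t\le\ell}$ be a weakly continuous family of probability laws on $\mathbb R^d$. Let $\Sigma(t,z)$ be a Borel field of non-negative definite matrices, integrable against $\eta_t(dz)\,dt$. Suppose that

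$$\int_0^\ell\!\!\int\Big(\partial_tF+\tfrac12\sum_{j,k}\Sigma^{jk}\partial_j\partial_kF\Big)d\eta_t\,dt=0\tag{5}$$

for all $F\in C_c^{1,2}((0,\ell)\times\mathbb R^d)$. Then the martingale problem with zero drift and covariance $\Sigma$ has a continuous solution with marginals $\eta_t$.

The next lemma applies the idea behind Dupire's local volatility [8] to countably many martingales. The passage through finite-dimensional projections follows [3].

**Lemma 6.2** *Let $Z=(Z^j)_{j\ge1}$ be càdlàg $[-1,1]$-valued martingales on $[0,\ell]$ in a common filtration, whose continuous parts have absolutely continuous quadratic variations. Put $D_t=Z_t-Z_{t-}$ and $\eta(dt,dz)=dt\,\mathbb P(Z_t\in dz)$. Assume that, for every Borel set $N$ with $\eta(N)=0$,*

$$\mathbb E\sum_{t:\,D_t\ne0}\int_0^1\mathbf 1_N(t,Z_{t-}+rD_t)\,dr=0.\tag{6}$$

*Then there are continuous martingales $\widetilde Z=(\widetilde Z^j)_{j\ge1}$ in a common filtration, with absolutely continuous quadratic variations, such that $\widetilde Z_t\overset d=Z_t$ for every $t\in[0,\ell]$.*

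*Proof.* Define finite signed measures by

$$A^{jk}(H)=\mathbb E\int_0^\ell\mathbf 1_H(t,Z_t)\,d\langle Z^{j,c},Z^{k,c}\rangle_t+2\,\mathbb E\sum_tD_t^jD_t^k\int_0^1(1-r)\mathbf 1_H(t,Z_{t-}+rD_t)\,dr.$$

The mass of $A^{jj}$ is $\mathbb E(Z^j_\ell)^2-\mathbb E(Z^j_0)^2\le1$. By the assumptions, $A^{jk}$ has a density $\Sigma^{jk}\in L^1(\eta)$. The matrices $(A^{jk}(H))_{j,k\le d}$ are non-negative definite, so the same holds $\eta$-almost everywhere for $(\Sigma^{jk})_{j,k\le d}$. Let $\Sigma_d$ be the conditional expectation of the latter matrix, under $\eta/\ell$, given $(t,z^1,\dots,z^d)$.

Apply Itô's formula to $F(t,Z^1_t,\dots,Z^d_t)$, and write the jump terms as

$$F(z+D)-F(z)-\nabla F(z)\cdot D=\int_0^1(1-r)\,D^\top\nabla^2F(z+rD)\,D\,dr.$$

Taking expectations shows that the laws of $(Z^1_t,\dots,Z^d_t)$ satisfy (5) with the matrix $\Sigma_d$. They are weakly continuous, because (6) excludes jumps at fixed times. The superposition principle gives continuous $[-1,1]$-valued martingales $(Z^{d,j})_{j\le d}$ with these joint marginals. Their quadratic variations $V^{d,j}$ have densities $\Sigma_d^{jj}$, evaluated along the path.

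To let $d\to\infty$, define for a continuous non-decreasing function $V$ and $C>0$

$$R_C(V)=\sup\sum_i\big(V(t_i)-V(t_{i-1})-C(t_i-t_{i-1})\big)^+,$$

where the supremum is over partitions of $[0,\ell]$. This functional is lower semicontinuous for uniform convergence. Moreover, $dV(I)\le C|I|+R_C(V)$ for every finite union of intervals $I$. By Jensen's inequality, for all $d\ge j$,

$$\mathbb E R_C(V^{d,j})\le\int(\Sigma^{jj}-C)^+d\eta=:\varepsilon_j(C),\qquad \lim_{C\to\infty}\varepsilon_j(C)=0.\tag{7}$$

Thus, for fixed $j$, the processes $V^{d,j}$ are tight in $C[0,\ell]$, and their terminal values are uniformly integrable. The $Z^{d,j}$ are also tight, since each is a bounded initial value plus a Brownian motion evaluated at $V^{d,j}$.

Along a diagonal subsequence, all coordinates converge jointly in law to a limit $(\widetilde Z^j,V^j)_{j\ge1}$, and $\widetilde Z_t\overset d=Z_t$. By uniform integrability, $\widetilde Z^j$ and $(\widetilde Z^j)^2-V^j$ are martingales in the filtration of the limit. Hence $V^j=\langle\widetilde Z^j\rangle$. By lower semicontinuity, (7) also holds for $V^j$. The singular part of $dV^j$ has mass at most $R_C(V^j)$ for every $C$, so it vanishes almost surely. ∎

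### 6.2. The second step: announcing some of the jumps

Assume (AD) and (iii). Since $X$ is centred, there are two cases.

* **Case I:** $\sigma>0$ or $\nu(\mathbb R)=\infty$. Then $X_t$ has a density for every $t>0$; for infinite absolutely continuous $\nu$, see [18, Theorem 27.7]. Put $n_0(x)=\min\{n(x),n(-x),e^{-|x|}\}$.
* **Case II:** $\sigma=0$, $\nu(\mathbb R)<\infty$ and $\int x\,\nu(dx)=0$. Put $n_0=n$.

In both cases $n_0$ is integrable, $0<n_0\le n$ almost everywhere, and

$$m:=\int_0^\infty x\,n_0(x)\,dx=\int_0^\infty x\,n_0(-x)\,dx\in(0,\infty).$$

We decompose $n_0$ into centred two-point laws, as in Skorokhod's embedding. For $q=(a,b)\in S:=(0,\infty)^2$, set

$$\beta_q=\frac{b\,\delta_{-a}+a\,\delta_b}{a+b},\qquad \lambda(da,db)=\frac{a+b}m\,n_0(-a)\,n_0(b)\,da\,db.$$

Direct integration gives $\int\beta_q(dx)\,\lambda(dq)=n_0(x)\,dx$. In particular $\lambda$ is finite, and it is equivalent to Lebesgue measure on $S$.

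Fix $\ell>0$. Let $(t_i,q_i)$ be the points of a Poisson process on $(0,\ell)\times S$ with intensity $dt\,\lambda(dq)$, labelled in random order. Given these points, let the $\xi_i$ be independent with laws $\beta_{q_i}$. Let $X'$ be an independent centred Lévy process with Gaussian coefficient $\sigma$ and Lévy density $n-n_0$. In Case II, $X'=0$. We can realize $X$ on $[0,\ell]$ as

$$X_t=X'_t+\sum_{t_i\le t}\xi_i.$$

Let $\mathcal G_t$ be generated by all the $q_i$, by $X'$ up to time $t$, and by the triples $(i,t_i,\xi_i)$ with $t_i\le t$. Thus the two possible sizes of each jump $\xi_i$ are announced at time zero, but its time and sign are not.

Let $\Pi_t=\sum_{t_i>t}\delta_{q_i}$ be the configuration of pending jumps. The conditional law of $X_\ell$ given $\mathcal G_t$ is $\pi_t=\pi(t,X_t,\Pi_t)$, where

$$\pi\big(t,x,\delta_{q_1}+\dots+\delta_{q_k}\big)=\delta_x*\operatorname{Law}(X'_{\ell-t})*\beta_{q_1}*\dots*\beta_{q_k}.\tag{8}$$

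The mean of $\pi_t$ is $X_t$. Enumerate the functions $\cos(ux)$ and $\sin(ux)$, $u\in\mathbb Q$, as $f_1,f_2,\dots$, and put

$$Z_t^j=\int f_j\,d\pi_t=\mathbb E[f_j(X_\ell)\mid\mathcal G_t].$$

**Lemma 6.3** *These martingales satisfy the assumptions of Lemma 6.2.*

*Proof.* By (8), $Z^j_t$ is a function of $(t,X_t,\Pi_t)$ which is smooth in the first two variables. Itô's formula, applied between the times $t_i$, shows that $\langle Z^{j,c}\rangle$ is absolutely continuous. Also, $Z$ can jump only at the $t_i$ and at the jump times of $X'$. It remains to check (6).

Call a set of triples $(t,x,\Pi)$ *negligible* if, for every $k\ge0$, its preimage in $(0,\ell)\times\mathbb R\times S^k$ is Lebesgue null. For $0<t<\ell$, the configuration $\Pi_t$ is Poisson with intensity $(\ell-t)\lambda$ and is independent of $X_t$. The law of $X_t$ dominates a positive multiple of $\operatorname{Law}(X'_t)*n_0$, which has an almost everywhere positive density. Hence, if $\eta(N)=0$, the set

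$$N'=\Big\{(t,x,\Pi):\Big(t,\big(\textstyle\int f_j\,d\pi(t,x,\Pi)\big)_{j\ge1}\Big)\in N\Big\}$$

is negligible.

We now identify the intermediate measure $(1-r)\pi_{t-}+r\pi_t$, $0<r<1$, at a jump from the state $(x,\Pi)$.

*(a) $X'$ jumps by $z$.* This happens only in Case I, at rate $(n-n_0)(z)\,dz$. We have

$$(1-r)\delta_x+r\delta_{x+z}=\delta_{x+rz}*\beta_q,$$

where $q=(rz,(1-r)z)$ for $z>0$, and $q=((1-r)|z|,r|z|)$ for $z<0$. The intermediate measure is therefore

$$\pi(t,\ x+rz,\ \Pi+\delta_q).$$

For either sign of $z$, the map $(x,z,r)\mapsto(x+rz,q)$ is a diffeomorphism onto $\mathbb R\times S$. In Case I the law of $x=X_{t-}$ is absolutely continuous.

*(b) A pending jump $q=(a,b)$ occurs, with size $z\in\{-a,b\}$.* This happens at rate $(\ell-t)^{-1}\Pi(dq)\beta_q(dz)$. The law $(1-r)\beta_q+r\delta_z$ is carried by $\{-a,b\}$ and has mean $rz$. It therefore equals $\delta_{rz}*\beta_{(a+rz,\,b-rz)}$, and the intermediate measure is

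$$\pi\big(t,\ x+rz,\ \Pi-\delta_q+\delta_{(a+rz,\,b-rz)}\big).$$

For each fixed $x$, and for either choice $z=-a$ or $z=b$, the map $(a,b,r)\mapsto(x+rz,a+rz,b-rz)$ is injective, with Jacobian of modulus $|z|>0$. Here no density of $X_{t-}$ is needed.

By the compensation formula, the left side of (6) is at most the integral of $\mathbf 1_{N'}$ at these intermediate states, against $dt\,dr$, the law of $(X_t,\Pi_t)$ and the jump rates. The pending pairs have absolutely continuous laws and are independent of $X_t$. The two changes of variables thus show that the integral vanishes for negligible $N'$. ∎

### 6.3. The third step: proof of Theorem 6.1

*(iii) implies (i).* Let $\widetilde Z$ be given by Lemmas 6.2 and 6.3, with filtration $(\widetilde{\mathcal F}_t)$. The map $\pi\mapsto(\int f_j\,d\pi)_j$ is continuous and injective on the probability laws on $\mathbb R$. It therefore has a Borel range and a Borel inverse. Hence $\widetilde Z_t$ corresponds to a random law $\widetilde\pi_t\overset d=\pi_t$. In particular, $\widetilde\pi_\ell=\delta_\zeta$ for some $\zeta\overset d=X_\ell$.

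The martingale property gives $\int f_j\,d\widetilde\pi_t=\mathbb E[f_j(\zeta)\mid\widetilde{\mathcal F}_t]$ for all $j$. Thus $\widetilde\pi_t$ is the conditional law of $\zeta$. Put $M_t=\mathbb E[\zeta\mid\widetilde{\mathcal F}_t]$, the mean of $\widetilde\pi_t$. For bounded Borel $F$,

$$\mathbb EF(M_t,M_\ell)=\mathbb E\int F(\operatorname{mean}\widetilde\pi_t,y)\,\widetilde\pi_t(dy)=\mathbb E\int F(\operatorname{mean}\pi_t,y)\,\pi_t(dy)=\mathbb EF(X_t,X_\ell).$$

This is (1).

By uniqueness of Fourier transforms and the Hahn-Banach theorem, the span of the $f_j$ is dense in $L^1(\operatorname{Law}\zeta)$. Choose $p_k$ in this span with $p_k(\zeta)\to\zeta$ in $L^1$. The martingales $M^{(k)}_t=\mathbb E[p_k(\zeta)\mid\widetilde{\mathcal F}_t]$ are linear combinations of the $\widetilde Z^j$. By Doob's inequality they converge uniformly in probability to a continuous version of $M$. Consequently $\langle M-M^{(k)}\rangle_\ell\to0$ in probability. Since

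$$d\langle M\rangle\le2\,d\langle M^{(k)}\rangle+2\,d\langle M-M^{(k)}\rangle,$$

the singular part of $d\langle M\rangle$ vanishes. So $M$ is a martingale block with absolutely continuous quadratic variation.

To obtain a measurable family, fix one such block for each length $2^k$, $k\in\mathbb Z$. For general $\ell$, concatenate independent copies according to the binary expansion of $\ell$, longest first. A finite concatenation of independent blocks is a block. An infinite one is a martingale on $[0,\ell)$ with the marginals of $X$, hence uniformly integrable. It extends continuously to $\ell$, and (1) passes to the limit. The resulting law is Borel in $\ell$, as a limit of laws depending on finitely many digits. Lemma 4.1 now gives (i).

The process $\widetilde{\mathcal T}=\langle\widetilde X\rangle$ inherits stationary, $\Delta$-dependent increments from the alias $\widetilde X$. It is not identically zero, so it tends to infinity. The Dambis-Dubins-Schwarz theorem [17, Theorem V.1.6] gives $\widetilde X=W_{\widetilde{\mathcal T}}$.

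*(i) implies (ii).* This is immediate.

*(ii) implies (iii).* Suppose that $X_t=C_t+ct$ with $c\ne0$, and let $\widetilde X$ be a continuous $\Delta$-alias. By (AD), the event $\{X_{3\Delta}=3c\Delta\}$ coincides almost surely with the absence of jumps on $[0,3\Delta]$. Hence, on the event $\{\widetilde X_{3\Delta}=3c\Delta\}$, which has positive probability, $\widetilde X_t=ct$ for all $t\in[\Delta,2\Delta]$. A continuous local martingale is constant on every interval where its quadratic variation is constant. So $\widetilde X$ is not a local martingale. ∎

## 7. Consequences for time-changed Lévy models

### 7.1. Case of a time change with jumps

**Corollary 7.1** *Let $X$ be a centred Lévy process with $\sigma>0$ and no further restriction on $\nu$. Let $\mathcal T$ be an independent driftless subordinator with finite mean and infinite Lévy measure, for instance a gamma process. Then, for every $\Delta>0$, the process $Y=X_{\mathcal T}$ has a continuous martingale $\Delta$-alias $W_{\widetilde{\mathcal T}}$ as in Theorem 6.1.*

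*Proof.* Since $\mathbb E|X_t|\le\mathrm{const}\,(1+t)$, $Y$ is a centred Lévy process. Its Lévy measure is $\int\mathbb P(X_t\in\cdot)\,\nu_{\mathcal T}(dt)$, where $\nu_{\mathcal T}$ is that of $\mathcal T$ [18, Theorem 30.1]. As $\sigma>0$, this measure is infinite and has a positive density. Theorem 6.1 applies to $Y$. ∎

Centred models with a gamma clock, for which [16] estimates the Blumenthal-Getoor index, thus produce exactly the same data as a time-changed Brownian motion without jumps. The new clock satisfies (A1T). We do not claim (A2T) or (A3T) for it.

### 7.2. Case of an absolutely continuous time change

The next result allows dependent increments, as in the models of [5].

**Corollary 7.2** *Let $X$ be centred and satisfy (AD) and condition (iii) of Theorem 6.1. Let $\mathcal T$ be absolutely continuous and satisfy (A1T) and (A2T). Then, for every $\Delta>0$, $X_{\mathcal T}$ has a $\Delta$-alias which is a continuous local martingale with absolutely continuous quadratic variation and stationary ergodic increments.*

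*Proof.* Extend $\mathcal T$ to $\mathbb R$ with stationary increments, independently of the marked Poisson process of Lemma 4.1. In (2), use a martingale block of length $\mathcal T(\tau_{k+1})-\mathcal T(\tau_k)$, evaluated at $\mathcal T(s)-\mathcal T(\tau_k)$. A block of length zero is identically zero.

Conditionally on $\mathcal T$ and the cut points, the alias and martingale properties follow as before. Stopping at the exits from bounded intervals gives the local martingale property. Absolute continuity is preserved under composition with a monotone absolutely continuous function. Finally, the increments are a shift-equivariant function of the product of an ergodic and a mixing flow, so they are stationary and ergodic. ∎

### 7.3. Tests for jumps

**Corollary 7.3** *Fix $n$ and $\Delta>0$. Suppose that a test based on $Y_0,Y_\Delta,\dots,Y_{n\Delta}$ rejects with probability at most $\varepsilon$ under every continuous local martingale with absolutely continuous quadratic variation and stationary ergodic increments. Then it rejects with probability at most $\varepsilon$ under every model covered by Theorem 6.1(i), Corollary 7.1 or Corollary 7.2.*

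*Proof.* The observations have the same law under the model and under its alias. ∎

There is no conflict with pointwise consistency as $\Delta\to0$, because the alias depends on $\Delta$.

## 8. Example

The simulations in [16] use $Y_s=W_{G(s)}$, where $G$ is an independent gamma process with shape and scale equal to one. This is a variance gamma process, with $\mathbb Ee^{iuY_s}=(1+u^2/2)^{-s}$. For it, we can keep all three assumptions on the clock and make the clock smooth.

**Theorem 8.1** *For every $\Delta>0$, every gamma process has a regular $\Delta$-alias $\int_0^s\rho_v\,dv$, where $\rho$ is stationary, strictly positive and infinitely differentiable.*

*Proof.* Let $\theta$ be the shape parameter per unit time. The block (4) is $G(\ell)\,q(t,U)$, where $q(t,\cdot)$ inverts the distribution function $F_t$ of a variable $B\sim\mathrm{Beta}(\theta t,\theta(\ell-t))$. For $0<t<\ell$ and $0<x<1$,

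$$\partial_tF_t(x)=\theta\operatorname{Cov}\Big(\mathbf 1\{B\le x\},\ \log\frac B{1-B}\Big)<0.$$

By the implicit function theorem, $q(\cdot,u)$ is smooth on $(0,\ell)$ with positive derivative.

Termwise integration of the beta density gives $F_t(x)=x^{\theta t}H(t,x)$, where

$$H(t,x)=\frac{\Gamma(\theta\ell)}{\Gamma(1+\theta t)\,\Gamma(\theta\ell-\theta t)}\Big(1+\theta t\sum_{k\ge1}\binom{\theta\ell-\theta t-1}k\frac{(-x)^k}{\theta t+k}\Big)$$

is analytic near $(0,0)$, and $H(0,0)=1$. Let $E(t,w)=e^{-w/(\theta t)}$ for $t>0$ and $E(t,w)=0$ for $t\le0$. This function is smooth on $\mathbb R\times(0,\infty)$. By the implicit function theorem, the equation

$$e^{-w}H(t,E(t,w))=u$$

has a smooth solution $w(t)$ near $t=0$, with $w(0)=-\log u>0$. Then $q(t,u)=E(t,w(t))$ for small $t>0$, so all its derivatives vanish at $t=0$. The identity $q(\ell-t,u)=1-q(t,1-u)$ gives the same at $t=\ell$.

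The alias (2) is therefore smooth, and its derivative vanishes exactly at the cut points. Now add two independent such aliases of the gamma process with shape $\theta/2$ and the same scale. Their cut points are almost surely distinct, so the sum has the required properties. ∎

For $\gamma\in(0,2]$, let $X^\gamma$ have the exponent

$$\psi_\gamma(u)=-\frac2\gamma\Big((1+u^2/2)^{\gamma/2}-1\Big).$$

Then $X^2$ is a Brownian motion. For $\gamma<2$, $X^\gamma$ is a Brownian motion subordinated by a tempered stable subordinator of index $\gamma/2$. It has no Gaussian part, and its Lévy density is of order $|x|^{-1-\gamma}$ at zero. Its Blumenthal-Getoor index is thus $\gamma$.

**Corollary 8.2** *For every $\Delta>0$ and $\gamma\in(0,2]$, there is a strictly increasing, infinitely differentiable time change $\mathcal T^\gamma$, satisfying (A1T)-(A3T) and $\mathbb E\mathcal T^\gamma(s)=s$, such that $X^\gamma_{\mathcal T^\gamma}$ is a $\Delta$-alias of the variance gamma process $Y$.*

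*Proof.* Apply Theorem 8.1 to the gamma process with Laplace transform $(1+\gamma z/2)^{-2s/\gamma}$, and take the alias $\mathcal T^\gamma$ independent of $X^\gamma$. It is regular, and $\mathcal T^\gamma(\Delta)$ has a gamma law with mean $\Delta$. This gives the stated properties of the clock. For times at least $\Delta$ apart, the joint characteristic function of the increments of $X^\gamma_{\mathcal T^\gamma}$ is

$$\prod_k\Big(1-\frac\gamma2\psi_\gamma(u_k)\Big)^{-2(s_k-s_{k-1})/\gamma}=\prod_k(1+u_k^2/2)^{-(s_k-s_{k-1})}.\qquad∎$$

The identity between Laplace transforms used here is classical. The new point is that all the clocks can be smooth. The data simulated in [16] could equally have come from the continuous stochastic volatility model with $\gamma=2$, or from a model with any jump activity in $(0,2)$. The latter models have $\sigma=0$, so the assumption $\sigma>0$ in [16] cannot be dropped, even for smooth clocks.

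## 9. Conclusion

For centred Lévy processes with a positive Lévy density, other than compound Poisson processes with drift, no amount of data at a fixed frequency separates jumps from stationary stochastic volatility. The same holds for the time-changed models of Section 7. In these models, low-frequency inference on jumps rests on structural assumptions that go beyond stationarity, ergodicity and the martingale property.

Theorem 5.1 settles the existence of continuous aliases at all scales for every Lévy process. Our characterization of martingale aliases requires (AD). For instance, we do not know whether the sum of a Brownian motion and a compensated Poisson process has a continuous martingale alias.
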